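# Sharp Limits on the Efficiency of Duopoly Competition for Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much surplus can be lost when two platforms compete in prices for consumers whose purchases generate training data. Colla Rizzi (2025) shows, in two periods, that the incumbent is protected more than a planner would wish. We keep his short-lived consumers and his Bertrand equilibrium. We allow any finite number $T$ of periods with nonincreasing present values, and any nonnegative, nondecreasing, concave learning curves.

If each period accounts for a weakly growing share of the remaining market, the equilibrium has a closed form and delivers at least two thirds of the optimal surplus. If the platforms also share a value-of-data function, the entrant needs at most twice the efficient quality edge. Both constants are sharp.

Without the condition on shares, the worst ratio of optimal to equilibrium surplus is $(1+o(1))\ln T$. The lower bound uses the Bayesian value of data, with platform-specific scale and scope, and it is the entrant who wins inefficiently. Finally, consider a market that grows at rate $g$, with interest rate $r>g>0$ and prices reset for each equal-sized cohort. Its worst ratio is bounded in $T$ if and only if $g<r/2$.

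## 1 Introduction

A platform that wins a customer also wins that customer's data. The sale improves its own predictions and denies the same improvement to its rival. Prices in data markets are therefore partly bids for future quality, and it matters for policy whether this bidding selects the right platform.

Two benchmarks give different answers. Hagiu and Wright (2023) find that it does, in a stationary market that lasts forever. Colla Rizzi (2025) derives the value of data from Bayesian regression and places it in a two-period market. He finds an *excess incumbency advantage*: the entrant needs a larger quality edge than efficiency requires. Neither benchmark says how large the distortion can become when the market is long-lived but not stationary.

This paper answers that question for two platforms in Bertrand competition. Consumers are short-lived, and later periods count weakly less than earlier ones. Quality is nonnegative and rises with data at a diminishing rate. We obtain three results.

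1. **A maturing market loses at most one third of the surplus.** Call a market *maturing* if each period accounts for a weakly growing share of what remains. This covers two periods, and geometric discounting over any finite horizon. With a common value-of-data function, the excess incumbency advantage is nonnegative and at most one quarter of the incumbent's initial data advantage. Neither fraction can be lowered.

2. **A general market can lose almost everything.** Over $T$ periods, the smallest share of the optimal surplus that competition delivers is $(1+o(1))/\ln T$. In the worst-case example, the entrant observes slightly more covariates but accumulates observations slowly. It takes the market from the first period, and the fast-learning incumbent never learns.

3. **Under steady growth, the dividing line is half the interest rate.** Suppose prices are reset for each equal-sized cohort, and the growth rate is positive but below the interest rate. Competition guarantees a share of the surplus that is independent of the horizon exactly when growth is below half the interest rate.

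The two-period conclusion therefore extends to all maturing markets, with sharp constants. Outside that class, diminishing returns to data do not guarantee any fixed share of the surplus.

Section 2 reviews the literature. Section 3 presents the model and solves maturing markets. Section 4 treats general markets, Section 5 applies the results to growth, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Relevant Literature

We draw on three lines of work.

**The Value of Data.** Colla Rizzi (2025, Theorem 3) values a dataset of normalized size $x$ that covers a share $S\in(0,1)$ of the covariates. With the outcome variance set to one, the value is

$$V(x,S)=\tfrac12\Big(x+1-\sqrt{(x+1)^2-4xS}\Big). \tag{1}$$

His Propositions 4 and 5 and Corollary 11 compare market and planner over two periods. Our Corollary 1 contains his threshold formulas as the case $T=2$. We use (1) only as an explicit learning curve.

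**Learning and Platform Competition.** Cabral and Riordan (1994) study dominance under learning by doing, and Prüfer and Schottmüller (2021) study tipping in data markets. Efficiency in stationary infinite-horizon markets is established by Bergemann and Välimäki (2006) for a long-lived buyer, and by Hagiu and Wright (2023) for data-enabled learning. Besanko, Doraszelski and Kryukov (2019) compute equilibria of a stationary model and find that losses tend to be small. Tong and Manea (2026) study data sharing in a two-period capacity model. We give worst-case bounds over learning curves and nonstationary markets.

**Sequential Auctions.** When all periods have equal weight, our game is the two-buyer sequential auction of Gale and Stegeman (2001). Our Lemma 1 adapts basic properties of that auction. Ahunbay and Vetta (2020), building on Bae et al. (2008), show that its worst-case efficiency is $1-1/e$ when marginal values decrease, and $1/T$ for general monotone valuations. Learning makes marginal values *increase*, so only the $1/T$ guarantee applies here, and only with equal weights.

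Summing equilibrium conditions into linear inequalities, with triangular coefficients, is an idea from that work. Theorem 1 and Lemma 2 develop it for unequal weights. To our knowledge, the sharp constants for concave learning, the logarithmic law and the growth threshold are new.

## 3 A Simple Model of Competition for Data

### 3.1 Setup

**Market.** An incumbent $I$ and an entrant $E$ compete in periods $t=0,\dots,T-1$, with $T\ge2$. Each period a new cohort of identical consumers buys from one platform and leaves. Period $t$ has present-value weight $w_t$, where

$$w_0\ge w_1\ge\dots\ge w_{T-1}>0,$$

and $w_t=0$ for $t\ge T$. Write

$$R_t=\sum_{s\ge t}w_s,\qquad Q_t=\sum_{s\ge t}R_s .$$

Thus $R_t$ is the size of the remaining market.

**Learning.** After $i$ sales, $I$ offers quality $a_i$. After $j$ sales, $E$ offers quality $b_j$. Both sequences are nonnegative, nondecreasing and commonly known. Production is costless. A learning curve is *concave* if its increments are nonincreasing. In that case $a_i/i$ is nonincreasing for $i\ge1$.

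**Competition.** The state $(i,j)$ records past sales, and its period is always denoted $t=i+j$. Platforms set prices simultaneously, and prices may be negative.

Let $A(i,j)$ and $B(i,j)$ be the continuation profits of $I$ and $E$. Both are zero when $t\ge T$. The most surplus that each platform is willing to offer the current cohort is

$$\begin{aligned}\alpha(i,j)&=w_ta_i+A(i+1,j)-A(i,j+1),\\ \beta(i,j)&=w_tb_j+B(i,j+1)-B(i+1,j).\end{aligned}$$

As in Colla Rizzi (2025), *equilibrium* means the usual Bertrand outcome at every state. The platform with the lower limit offers that limit, and its rival matches the offer and sells. If the limits are equal, $E$ sells. Consumers receive $u=\min\{\alpha,\beta\}$, and

$$A(i,j)=A(i,j+1)+\alpha-u,\qquad B(i,j)=B(i+1,j)+\beta-u. \tag{2}$$

Backward induction determines this equilibrium uniquely.

**Welfare.** A sale of quality $q$ in period $t$ creates surplus $w_tq$. Let $W_I$ and $W_E$ be the surplus created by each platform's equilibrium sales, and let $W=W_I+W_E$. Let $W^*$ be the largest surplus over all assignments of periods to platforms.

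**Lemma 1.** *At every state,*

$$A(i,j)-A(i+1,j)=w_ta_i-u(i,j),\qquad B(i,j)-B(i,j+1)=w_tb_j-u(i,j). \tag{3}$$

*Moreover, $A(i,j)\ge A(i,j+1)\ge0$, $\;B(i,j)\ge B(i+1,j)\ge0$, and $u(i,j)\ge0$.*

*Proof.* The identities and the profit inequalities follow directly from (2). They give

$$\alpha(i,j)\ge w_ta_i+A(i+1,j+1)-A(i,j+1)=(w_t-w_{t+1})a_i+u(i,j+1).$$

The symmetric bound holds for $\beta$. Since $u=0$ beyond the horizon, backward induction gives $u\ge0$. ∎

In particular, an outside option of zero never binds.

### 3.2 Equilibrium Analysis

**Definition 1.** The market is *maturing from period $m$* if $w_t/R_t$ is nondecreasing on $m\le t<T$. It is *maturing* if this holds with $m=0$.

Every two-period market is maturing. So is the market with $w_t=\delta^t$ and $0<\delta\le1$, because $R_t/w_t=1+\delta+\dots+\delta^{T-1-t}$.

Define

$$F(i,j)=\sum_{s\ge0}R_{t+s}\,(a_{i+s}-b_{j+s}),$$

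and write $F^+=\max\{F,0\}$ and $F^-=\max\{-F,0\}$.

**Theorem 1 (Equilibrium in a Maturing Market).** *Suppose the market is maturing from period $m$, and let $m\le i+j<T$.*

1. *If $F(i,j)>0$, then $I$ makes all remaining sales. Otherwise $E$ does.*
2. *Profits are $A(i,j)=F^+(i,j)-F^+(i,j+1)$ and $B(i,j)=F^-(i,j)-F^-(i+1,j)$.*
3. *The planner's optimum from $(i,j)$ is attained by giving all remaining sales to one platform.*

The planner weighs the quality of a future period by the size of that period, $w_t$. Competition weighs it by the size of the market that then remains, $R_t$. In a maturing market, this favors quality that arrives early.

### 3.3 Welfare Analysis

Consider first the specification of Colla Rizzi (2025). Up to a common constant, which affects no allocation,

$$a_i=v^I+V((n+i)\lambda),\qquad b_j=v^E+V(j\lambda).$$

Here $n$ counts the incumbent's earlier sales, and $\lambda$ is the amount of data per sale. We allow any nondecreasing concave $V$ with $V(0)=0$ and $V(n\lambda)>0$.

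The entrant's quality edge is $\Delta=v^E-v^I$. Let $\gamma_s=V((n+s)\lambda)-V(s\lambda)$. The incumbent's initial data advantage is $G=\gamma_0$.

**Corollary 1 (Excess Incumbency Advantage).** *Suppose the market is maturing. Then $E$ sells in every period if and only if $\Delta\ge\Delta^*$, and this outcome is optimal if and only if $\Delta\ge\Delta^w$, where*

$$\Delta^*=\frac{\sum_sR_s\gamma_s}{\sum_sR_s},\qquad \Delta^w=\frac{\sum_sw_s\gamma_s}{\sum_sw_s}.$$

*The excess $\Psi=\Delta^*-\Delta^w$ satisfies*

$$0\le\Psi\le\Delta^w\Big(1-\frac{\Delta^w}{G}\Big).$$

*In particular, $\Psi\le G/4$ and $\Delta^*\le2\Delta^w$. Neither constant can be lowered, even when $V$ has the form (1).*

With weights $(1,\delta)$ these are Colla Rizzi's thresholds, for which the corresponding constants are $1/6$ and $4/3$. With $w_t=\delta^t$ and a fixed $\delta<1$, the two normalized weightings converge to each other as $T\to\infty$. Then $\Psi\to0$, in line with Hagiu and Wright (2023).

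The next result lets the platforms have unrelated technologies.

**Theorem 2 (Two Thirds).** *If the market is maturing and both learning curves are concave, then $W\ge\frac23W^*$. Equality is attained, with $W^*>0$, for every $T\ge2$.*

Concavity cannot be dropped. Take equal weights, $b_j=1$, and $a=(0,\dots,0,T(T+1)/2)$. Then $F(0,0)=0$, so $E$ always sells and $W^*/W=(T+1)/2$.

## 4 General Markets

We now allow any nonincreasing weights. Let $\Lambda(T)$ be the supremum of $W^*/W$ over all $T$-period markets and all concave learning curves with $W^*>0$.

**Theorem 3 (The Logarithmic Law).** *As $T\to\infty$, $\Lambda(T)=(1+o(1))\ln T$. More precisely:*

1. *With $h=2+\ln T$, every market with concave learning curves satisfies*
$$W^*\le\big(h+2\sqrt h+2\big)\,W.$$
2. *Fix $0<S_I<S_E<1$ and let $V$ be given by (1). For all large $T$ there are nonincreasing weights and rates $\lambda_I,\lambda_E>0$ such that, with*
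$$a_i=V((i+1)\lambda_I,S_I),\qquad b_j=V(j\lambda_E,S_E),$$
*the entrant makes every sale and $W^*/W\ge(S_I/S_E-o(1))\ln T$.*

The asymptotic formula follows from the two parts, since $S_I/S_E$ can be arbitrarily close to one. Each part rests on one lemma.

### 4.1 The Cost of Delay

Let $t_i$ be the period of the incumbent's $(i+1)$th equilibrium sale, with $t_i=T$ if that sale never occurs. Then $W_I=\sum_iw_{t_i}a_i$. For $i<T$, define

$$D_i=a_i\sum_{t=i}^{t_i-1}(w_t-w_{t_i})=a_i\sum_{t\ge i}(w_t-w_{t_i})^+ .$$

This is the gain from making the sale earlier, summed over all feasible earlier dates.

**Lemma 2 (Delay).** *For every $c\in\{1,\dots,T\}$,*

$$\sum_{i<c}D_i\le c\,W_E.$$

*The same holds with the platforms exchanged.*

A platform can hold back its rival only to the extent that its own sales create surplus. The lemma needs neither concavity nor a description of the equilibrium path.

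### 4.2 Preemption

Suppose $E$ makes all remaining sales and only has to match the incumbent's current quality. Its profit is then

$$P_E(i,j)=\sum_{s\ge0}w_{t+s}b_{j+s}-R_ta_i .$$

The term $R_ta_i$ is the cost of excluding the incumbent permanently.

**Lemma 3 (Preemption).** *Let $a$ be concave, and let $b_{j+1}-b_j\ge\kappa\ge0$ for all $j$. Suppose that, for some $m\le T-2$:*

1. *the market is maturing from period $m$;*
2. *$F<0$ at every state of period $m+1$;*
3. *$R_{t+1}(a_{t+1}+\kappa)\ge R_ta_t$ for all $t<m$.*

*Then $E$ sells in every period.*

*Proof.* We show by backward induction that, at every state of period $t\le m$, the entrant sells, $A=0$ and $B=P_E$.

Take a state of period $m$. If $F>0$ there, Theorem 1 would have $I$ sell in period $m+1$, contrary to condition 2. So $F\le0$, and $E$ makes all remaining sales. Theorem 1 gives $A=0$ and $B(i,j)=F(i+1,j)-F(i,j)=P_E(i,j)$.

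Now let $t<m$, and assume the claim for period $t+1$. Then $\alpha=w_ta_i$, and

$$\begin{aligned}\beta-\alpha&=P_E(i,j)-P_E(i+1,j)\\&=w_tb_j+\sum_{s\ge1}w_{t+s}(b_{j+s}-b_{j+s-1})+R_{t+1}(a_{i+1}-a_i)-w_ta_i\\&\ge\kappa R_{t+1}+R_{t+1}(a_{t+1}-a_t)-w_ta_t\;\ge\;0 .\end{aligned}$$

The first inequality uses $i\le t$ and the monotonicity and concavity of $a$. The second is condition 3. So $E$ sells, and (2) gives $A=0$ and $B=P_E$. ∎

If the incumbent's quality rises as fast as the remaining market shrinks, waiting never makes exclusion cheaper. An entrant that will win in the long run then prefers to win now. The incumbent anticipates this and places no value on data, however much consumers would gain from its learning.

## 5 Application: Growing Markets

Suppose that $e^{g\tau}-1$ consumers have arrived by calendar time $\tau$, and that the interest rate is $r>g>0$. A period consists of one unit mass of consumers. Each period thus yields the same amount of data, and prices are reset more often as the market grows.

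The consumer with cumulative index $x$ is discounted by $(1+x)^{-r/g}$. Up to a constant factor, the weights are therefore

$$w_t=(t+1)^{-\rho}-(t+2)^{-\rho}\quad(t<T),\qquad \rho=\frac{r-g}{g}. \tag{4}$$

Let $\Lambda_{g,r}(T)$ be the supremum of $W^*/W$ over concave learning curves, for these weights.

**Proposition 1 (Growth Threshold).** *Fix $0<g<r$.*

1. *If $g<r/2$, then $\Lambda_{g,r}(T)$ is bounded in $T$.*
2. *If $g\ge r/2$, then $\Lambda_{g,r}(T)=\Theta(\log T)$.*

The threshold comes from diminishing returns. Far from the horizon, the remaining market shrinks like $t^{-\rho}$. A concave learning curve grows at most linearly, so it can offset this decline only when $\rho\le1$. That condition is $g\ge r/2$.

## 6 Conclusion

With concave learning, the worst-case cost of competing for data depends on how demand is spread over time. In a maturing market, competition leans toward early quality and loses at most a third of the surplus. In a general market, a slow learner with a long-run edge can prevent its rival from learning at all. The surviving share of the surplus can then fall to $(1+o(1))/\ln T$, and no lower. Successful entry against a data-rich incumbent is therefore not, by itself, evidence of efficiency.

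These are worst-case results for two platforms, deterministic learning, short-lived consumers and the usual Bertrand selection. We leave open whether comparable bounds hold with three or more platforms.

## References

Mete Şeref Ahunbay and Adrian Vetta. The price of anarchy of two-buyer sequential multiunit auctions. In *Web and Internet Economics (WINE)*, 2020.

Junjik Bae, Eyal Beigman, Randall Berry, Michael Honig, and Rakesh Vohra. Sequential bandwidth and power auctions for distributed spectrum sharing. *IEEE Journal on Selected Areas in Communications*, 26(7), 2008.

Dirk Bergemann and Juuso Välimäki. Dynamic price competition. *Journal of Economic Theory*, 127(1), 2006.

David Besanko, Ulrich Doraszelski, and Yaroslav Kryukov. How efficient is dynamic competition? The case of price as investment. *American Economic Review*, 109(9), 2019.

Luís Cabral and Michael Riordan. The learning curve, market dominance, and predatory pricing. *Econometrica*, 62(5), 1994.

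Giovanni Colla Rizzi. A theory of the value of data in prediction. Working paper, Toulouse School of Economics, May 2025.

Ian Gale and Mark Stegeman. Sequential auctions of endogenously valued objects. *Games and Economic Behavior*, 36(1), 2001.

Andrei Hagiu and Julian Wright. Data-enabled learning, network effects, and competitive advantage. *RAND Journal of Economics*, 54(4), 2023.

Jens Prüfer and Christoph Schottmüller. Competing with big data. *Journal of Industrial Economics*, 69(4), 2021.

Yunjin Tong and Luca-Andrei Manea. Data sharing and competition in learning-by-deploying industries: Insights from robotics and beyond. arXiv:2607.00168, 2026.

## Appendix

### A.1 Two Averages

For a sequence $c=(c_0,c_1,\dots)$ and $t<T$, define

$$\mu_t(c)=\frac1{R_t}\sum_sw_{t+s}c_s,\qquad \nu_t(c)=\frac1{Q_t}\sum_sR_{t+s}c_s .$$

We use Chebyshev's covariance inequality in the following form. Reweighting a distribution by a nondecreasing factor weakly raises the mean of a nondecreasing function.

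**Lemma 4.** *Let $c$ be nondecreasing.*

*(a) If the market is maturing from period $t$, then $c_0\le\nu_t(c)\le\mu_t(c)$. If also $t+1<T$, then $\mu_{t+1}(c)\le\mu_t(c)$.*

*(b) If $c$ is nonnegative and concave, then $\nu_0(c)\ge\frac23\mu_0(c)$.*

*(c) If $0\le c\le1$, then $\nu_0(c)\ge\mu_0(c)^2$.*

*Proof.* (a) The bound $c_0\le\nu_t(c)$ is immediate. The average $\mu_t$ is $\nu_t$ reweighted by the nondecreasing factor $w_{t+s}/R_{t+s}$, so $\nu_t(c)\le\mu_t(c)$. Next,

$$\mu_t(c)=c_0+\sum_{s\ge1}(c_s-c_{s-1})\frac{R_{t+s}}{R_t}.$$

When positive, the ratio $R_{t+s}/R_t$ equals $\prod_{l=t}^{t+s-1}(1-w_l/R_l)$. It therefore weakly falls when $t$ rises by one.

For (b) and (c), define for $1\le L\le T$

$$x_L=\frac1L\sum_{s<L}c_s,\qquad y_L=\frac{2}{L(L+1)}\sum_{s<L}(L-s)c_s=\frac{2}{L(L+1)}\sum_{l=1}^{L}l\,x_l .$$

Both are running averages of nondecreasing sequences, so both are nondecreasing. Draw $L$ with probability $L(w_{L-1}-w_L)/R_0$. Since

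$$w_s=\sum_{L>s}(w_{L-1}-w_L),\qquad R_s=\sum_{L>s}(L-s)(w_{L-1}-w_L),$$

we have

$$\mu_0(c)=\mathbb E[x_L],\qquad \nu_0(c)=\frac{\mathbb E[(L+1)y_L]}{\mathbb E[L+1]}\ge\mathbb E[y_L].$$

(b) The difference $y_L-\frac23x_L$ is a positive multiple of $\sum_{s<L}(2L-1-3s)c_s$. The term $s=0$ is nonnegative. The numbers $s(2L-1-3s)$, for $1\le s<L$, sum to zero and change sign at most once, from positive to negative. Since $c_s/s$ is nonincreasing, the remaining terms also have a nonnegative sum. Hence $y_L\ge\frac23x_L$.

(c) On $\{0,\dots,L-1\}$, the sequence $c$ is a convex combination of the steps $\mathbf 1\{s\ge L-q\}$, for $q=0,\dots,L$. For such a step,

$$y_L=\frac{q(q+1)}{L(L+1)}\ge\frac{q^2}{L^2}=x_L^2 .$$

Apply Jensen's inequality, first over $q$ and then over $L$. ∎

### A.2 Proof of Theorem 1

Define $P_I(i,j)=\sum_sw_{t+s}a_{i+s}-R_tb_j$, the counterpart of $P_E$. Expanding $R$ gives

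$$F(i,j)=\sum_{i'\ge i,\;j'\ge j}w_{i'+j'}(a_{i'}-b_{j'}). \tag{5}$$

Hence $F(i,j)-F(i,j+1)=P_I(i,j)$ and $F(i+1,j)-F(i,j)=P_E(i,j)$.

**Persistence.** By Lemma 4(a),

$$\frac{P_I(i,j)}{R_t}=\mu_t(a_{i+\cdot})-b_j\ge\nu_t(a_{i+\cdot})-\nu_t(b_{j+\cdot})=\frac{F(i,j)}{Q_t}. \tag{6}$$

Symmetrically, $P_E(i,j)/R_t\ge-F(i,j)/Q_t$. Since $Q_t-R_t=Q_{t+1}$, we obtain

$$F(i,j+1)\le\frac{Q_{t+1}}{Q_t}F(i,j)\le F(i+1,j). \tag{7}$$

**Verification.** Let $A$ and $B$ denote the formulas in part 2, and compute $\alpha,\beta$ from them. The formulas vanish beyond the horizon, so it suffices to check (2).

By (5) and $F=F^+-F^-$,

$$\begin{aligned}&[A(i,j)-A(i+1,j)]-[B(i,j)-B(i,j+1)]\\&\qquad=F(i,j)-F(i+1,j)-F(i,j+1)+F(i+1,j+1)=w_t(a_i-b_j).\end{aligned}$$

It follows that $\alpha-\beta=X-Y$, where

$$\begin{aligned}X&=A(i,j)-A(i,j+1)=F^+(i,j)-2F^+(i,j+1)+F^+(i,j+2),\\ Y&=B(i,j)-B(i+1,j)=F^-(i,j)-2F^-(i+1,j)+F^-(i+2,j).\end{aligned}$$

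If $F(i,j)\le0$, then (7) gives $X=0$.

If $F(i,j)>0$, we claim that $X>0$. This is clear when $F(i,j+1)\le0$. Otherwise $t+1<T$ and $X\ge P_I(i,j)-P_I(i,j+1)$. Lemma 4(a) and (6) give

$$\frac{P_I(i,j)}{R_t}\ge\mu_{t+1}(a_{i+\cdot})-b_{j+1}=\frac{P_I(i,j+1)}{R_{t+1}}>0 .$$

Since $R_t>R_{t+1}$, the claim follows.

By symmetry, $Y=0$ when $F(i,j)\ge0$, and $Y>0$ when $F(i,j)<0$. Thus $X=(\alpha-\beta)^+$ and $Y=(\beta-\alpha)^+$, which is (2). In particular, $I$ sells exactly when $F>0$. By (7), the current seller also sells in every later period.

**The planner.** Let $M=\max\{\mu_t(a_{i+\cdot}),\mu_t(b_{j+\cdot})\}$. The better single platform yields $R_tM$. By backward induction, we need only compare this with one sale by one platform followed by all remaining sales by the other. If $I$ goes first, Lemma 4(a) bounds the surplus by

$$w_ta_i+R_{t+1}\mu_{t+1}(b_{j+\cdot})\le w_tM+R_{t+1}M=R_tM .$$

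The other order is symmetric. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Since $a_s-b_s=\gamma_s-\Delta$, Theorem 1 gives both thresholds. By the concavity and monotonicity of $V$, the sequence $c_s=1-\gamma_s/G$ is nondecreasing and lies in $[0,1]$. Lemma 4(a) and (c) give

$$\Big(1-\frac{\Delta^w}G\Big)^2\le1-\frac{\Delta^*}G\le1-\frac{\Delta^w}G .$$

This is the stated bound.

For sharpness, take equal weights, $n=1$ and $\lambda=1/K$, for an integer $1\le K<T$. As $S\to1$, the function (1) tends to $\min\{x,1\}$, so $\gamma_s/G\to\mathbf 1\{s<K\}$. In this limit,

$$\frac{\Delta^w}G=\frac KT,\qquad\frac\Psi G=\frac{K(T-K)}{T(T+1)}.$$

Now let $T\to\infty$. With $K=\lfloor T/2\rfloor$ we get $\Psi/G\to1/4$. With $K=1$ we get $\Delta^*/\Delta^w\to2$. ∎

**Theorem 2.** By Theorem 1, a platform with the larger value of $\nu_0$ makes every sale, and $W^*=R_0\max\{\mu_0(a),\mu_0(b)\}$. Lemma 4(a) and (b) give

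$$W\ge R_0\max\{\nu_0(a),\nu_0(b)\}\ge\tfrac23W^* .$$

For equality, take $w_t=1$, $a_i=i$ and $b_j=(T-1)/3$. Then $F(0,0)=0$, so $W=T(T-1)/3$, while $W^*=T(T-1)/2$. ∎

### A.4 Proof of Lemma 2

Let $s_j$ be the period of the entrant's $(j+1)$th sale, with $s_j=T$ if there is none. Suppose $i+j<T$. Periods $0,\dots,i+j$ contain exactly $i+j+1$ sales, so exactly one of $t_i\le i+j$ and $s_j\le i+j$ holds. We can therefore describe one set of states in two ways:

$$\Omega=\{(i,j):i<c,\ i+j<t_i\}=\{(i,j):i<c,\ s_j\le i+j<T\}.$$

We bound $\sum_\Omega u$ from below and from above. Since $u\ge0$, a platform's profit over any stretch of the equilibrium path is at most the surplus its sales create over that stretch.

**Fixed $j$.** A nonempty slice of $\Omega$ is an interval $i_0\le i<i_1$, with $i_0=s_j-j$. The state $(i_0,j)$ is on the equilibrium path. By (3),

$$\sum_{i=i_0}^{i_1-1}\big(w_{i+j}a_i-u(i,j)\big)=A(i_0,j)-A(i_1,j).$$

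If $I$ makes at least $i_1$ sales, the path later visits a state $(i_1,j')$ with $j'\ge j$. Lemma 1 then gives $A(i_1,j)\ge A(i_1,j')$. If $I$ makes fewer sales, we use $A(i_1,j)\ge0$. In both cases the right side is at most $\sum_{i=i_0}^{i_1-1}w_{t_i}a_i$. Summing over $j$ gives

$$\sum_{i<c}D_i=\sum_\Omega(w_{i+j}-w_{t_i})a_i\le\sum_\Omega u .$$

**Fixed $i$.** The slice is $0\le j<k$, with $k=t_i-i$. On it $s_j\le i+j$, so $w_{i+j}\le w_{s_j}$. By (3),

$$\sum_{j<k}u(i,j)=\sum_{j<k}w_{i+j}b_j+B(i,k)-B(i,0)\le\sum_{j<k}w_{s_j}b_j+B(i,k).$$

The state $(i,k)$ is on the equilibrium path if $t_i<T$, and is terminal otherwise. In both cases $B(i,k)\le\sum_{j\ge k}w_{s_j}b_j$. Each of the $c$ slices therefore contributes at most $W_E$.

The argument does not use the tie-breaking rule, so it also applies with the platforms exchanged. ∎

### A.5 Proof of Theorem 3

**Upper bound.** By Lemma 2, all partial sums of $D_i-W_E$ are nonpositive. Summation by parts against the nonincreasing coefficients $1,1,\frac12,\dots,\frac1{T-1}$ gives

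$$D_0+\sum_{i=1}^{T-1}\frac{D_i}i\le hW_E . \tag{8}$$

Fix an integer $K\ge2$. For $t\ge1$, at least $t(1-1/K)$ integers $i$ satisfy $i\le t<Ki$. Each of them has $a_i/i\ge a_t/t$. Using $w_t\le(w_t-w_{t_i})^++w_{t_i}$, we get

$$\Big(1-\frac1K\Big)\sum_{t\ge1}w_ta_t\le\sum_{i=1}^{T-1}\frac{a_i}i\sum_{t=i}^{Ki-1}w_t\le\sum_{i=1}^{T-1}\Big(\frac{D_i}i+(K-1)w_{t_i}a_i\Big).$$

Also $w_0a_0\le D_0+w_{t_0}a_0$. Together with (8), this yields

$$\sum_tw_ta_t\le\frac K{K-1}\,hW_E+KW_I .$$

The symmetric inequality holds for $b$. The seller in period $t$ has made at most $t$ earlier sales, so

$$W^*\le\sum_tw_t(a_t+b_t)\le\Big(h+\frac h{K-1}+K\Big)W .$$

Taking $K=1+\lceil\sqrt h\,\rceil$ proves part 1.

**Properties of $V$.** The radicand in (1) equals $(x+1-2S)^2+4S(1-S)$, so $V$ is concave in $x$. It solves $V(x+1-V)=xS$ and rises from $0$ to $S$. This equation gives $V_x=(S-V)/(x+1-2V)$ and $S-V=S(1-V)/(x+1-V)$. Hence

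$$\frac{Sx}{x+1}\le V(x,S)\le Sx,\qquad V_x(x,S)\ge\frac{S(1-S)}{(x+1)^2}. \tag{9}$$

**Construction.** Implied constants below depend only on $S_I$ and $S_E$. Set

$$\ell=\ln T,\qquad m=\lfloor T/\ell^2\rfloor,\qquad\lambda_I=\frac\ell m,\qquad\lambda_E=\frac1{m\ell}.$$

Then $a_0\le\ell/m$ and $a_m\to S_I$. Define

$$w_t=\frac1{a_t}-\frac1{a_{t+1}}\quad(t<m),\qquad w_t=\frac1{(T-m)\,a_m}\quad(m\le t<T).$$

With these weights, $R_ta_t=1$ for all $t\le m$.

The sequence $1/a_t$ is strictly decreasing and convex, so the first $m$ weights are positive and nonincreasing. By (9),

$$w_{m-1}\ge a_m-a_{m-1}\ge\frac{\lambda_IS_I(1-S_I)}{(2\ell+1)^2}.$$

The right side has order $1/(m\ell)$, whereas $w_m=O(1/(m\ell^2))$. The whole sequence is therefore nonincreasing for large $T$.

**The entrant always sells.** We apply Lemma 3 with $\kappa=0$. Condition 1 holds because the weights are constant from period $m$. Condition 3 holds with equality.

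For condition 2, note that $\nu_{m+1}$ gives each index weight at most $2/(T-m)$. The indices $s<m\ell^{3/2}$ therefore carry total weight $o(1)$. For all other indices, $b_{j+s}\ge V(\sqrt\ell,S_E)\to S_E$. Uniformly over the states of period $m+1$,

$$F/Q_{m+1}\le S_I-S_E+o(1)<0 .$$

**Equilibrium surplus.** By (9),

$$\sum_{t<m}R_t\le\frac1{S_I}\sum_{t<m}\Big(1+\frac1{(t+1)\lambda_I}\Big)=O(m).$$

Since $b_t\le\lambda_Et$ and $\sum_{t<m}tw_t\le\sum_{t<m}R_t$,

$$W=\sum_tw_tb_t\le O(\lambda_Em)+R_mS_E=\frac{S_E}{S_I}+o(1).$$

**Optimal surplus.** Let $q_t=a_{t+1}/a_t$. Concavity and $V(0,S_I)=0$ give $1\le q_t\le1+1/(t+1)$. For $q\ge1$ we have $1-1/q\ge\ln q-(q-1)^2$. Giving the first $m$ periods to $I$ therefore yields

$$W^*\ge\sum_{t<m}\Big(1-\frac1{q_t}\Big)\ge\ln\frac{a_m}{a_0}-2\ge(1-o(1))\ln T .$$

This proves part 2. ∎

### A.6 Proof of Proposition 1

Write $Z=T+1$. The weights (4) give $R_t=(t+1)^{-\rho}-Z^{-\rho}$.

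**Slow growth ($\rho>1$).** Let $M=\sum_ttw_t/w_1\ge1$. Since $\sum_ttw_t=\sum_{t\ge1}R_t\le1/(\rho-1)$, the number $M$ is bounded in $T$.

Concavity gives $a_t\le ta_1$ for $t\ge1$. Also $w_ia_i\le D_i+w_{t_i}a_i$. Lemma 2 with $c=2$ then yields

$$\sum_tw_ta_t\le M(w_0a_0+w_1a_1)\le M(W_I+2W_E).$$

Adding the symmetric inequality gives $W^*\le3MW$.

**Fast growth ($0<\rho\le1$).** The upper bound is Theorem 3. For the lower bound, constants depend only on $\rho$, and $T$ is large. Define $\phi$ on $(0,x_0]$ as follows:

- if $\rho<1$, let $\phi(x)=x^\rho/(1-x^\rho)$ and $x_0=\big(\frac{1-\rho}{1+\rho}\big)^{1/\rho}$;
- if $\rho=1$, let $\phi(x)=x\ln(1/x)$ and $x_0=1/e$.

Set $\phi(x)=\phi(x_0)$ for $x>x_0$. Differentiating twice shows that $\phi$ is nondecreasing and concave. Take

$$a_i=\phi\Big(\frac{i+1}Z\Big),\qquad b_j=\frac{Cj}Z,\qquad m=\lceil T/2\rceil .$$

We verify the conditions of Lemma 3 with $\kappa=C/Z$, for a large constant $C$.

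*Condition 1.* Write $R_t=f((t+1)/Z)$, where $f(x)=Z^{-\rho}(x^{-\rho}-1)$. Then

$$\eta(x):=-\frac{f'(x)}{f(x)}=\frac\rho{x(1-x^\rho)}.$$

This function increases for $x\ge(1+\rho)^{-1/\rho}$, hence for $x\ge1/2$. So $R_{t+1}/R_t$ is nonincreasing for $t\ge m$, and the market is maturing from period $m$.

*Condition 2.* From period $m$ on, the weights differ by a factor of at most four. Comparing with equal weights gives

$$\nu_{m+1}(b_{j+\cdot})\ge\frac CZ\cdot\frac{T-m-2}{12}\ge\frac C{30}.$$

For large $C$, this exceeds $\phi(x_0)\ge\sup_ia_i$.

*Condition 3.* On $(0,x_0)$, the function $\eta\phi-\phi'$ equals $0$ if $\rho<1$. If $\rho=1$, it equals $1+x\ln(1/x)/(1-x)\le2$. It is also bounded on $(x_0,2/3]$. Hence $(f\phi)'\ge-C_1f$ almost everywhere on $(0,2/3]$.

On the same interval $\eta(x)=O(1/x)$, so $R_t\le C_2R_{t+1}$ for $t<m$. Integrating over one period gives

$$R_{t+1}a_{t+1}-R_ta_t\ge-\frac{C_1C_2}Z\,R_{t+1}\qquad(t<m).$$

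Condition 3 holds once $C\ge C_1C_2$.

The entrant therefore makes every sale, and

$$W=\frac CZ\sum_{t\ge1}R_t\le\frac CZ\sum_{z=1}^{Z}z^{-\rho},\qquad W^*\ge\sum_tw_ta_t\ge\sum_{1\le z\le x_0Z}\rho\,(2z)^{-\rho-1}\phi(z/Z).$$

If $\rho<1$, these two bounds have orders $Z^{-\rho}$ and $Z^{-\rho}\ln Z$. If $\rho=1$, they have orders $Z^{-1}\ln Z$ and $Z^{-1}\ln^2Z$. In both cases, $W^*/W$ is at least a positive constant times $\ln T$. ∎
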